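# The Optimal Stepsize Constant of FedRecu for Smooth Nonconvex Losses with Exact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

FedRecu (Liu, Wang and Wang, 2026) corrects client drift with a two-step recursion. For $L$-smooth nonconvex losses, exact gradients and $\tau$ local updates per round, it is known to converge when the stepsize is at most $8/(17\tau L)$. We determine how far the constant $8/17$ can be raised in this setting. The answer is $\operatorname{arccosh}7=2.6339\ldots$. For every $\tau\ge2$, any smaller constant gives monotone descent and an $O(1/K)$ stationarity rate, with no restriction on the dimension, the number of clients or the heterogeneity. For any larger constant, FedRecu diverges on scalar quadratics once $\tau$ is large enough. For each $\tau\ge30$ we also find the exact threshold, as the root of an explicit equation. For these periods, stability on quadratics thus implies descent on all smooth losses. This implication is false for $4\le\tau\le9$, as we show with two piecewise quadratic losses in the plane.

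## 1 Introduction

Drift-corrected federated methods, such as SCAFFOLD (Karimireddy et al., 2020) and FedLin (Mitra et al., 2021), converge on heterogeneous data with a constant stepsize $\alpha$. Under smoothness alone, their nonconvex guarantees require $\alpha\le c/(\tau L)$ for a small constant $c$. The constant matters because $\alpha\tau$ governs the progress of a round along directions of low curvature. Liu et al. (2026) proposed FedRecu and raised the nonconvex constant from the $1/26$ of FedLin to $8/17$. Their analysis leaves open how much room remains.

The difficulty comes from averaging. Each client decreases its own corrected loss, but the server evaluates all losses at the average of the endpoints. Without convexity, local trajectories can accelerate exponentially and change direction. Quadratic examples therefore bound the stepsize from above, but there is no evident reason for them to be the worst case.

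Our contributions, all for exact gradients and full participation, are as follows:

- **A Divergent Example**: For every $\tau\ge4$, FedRecu diverges on a scalar quadratic problem when $\alpha L$ exceeds an explicit number $\eta_\tau$. As $\tau\to\infty$, $\tau\eta_\tau\to\operatorname{arccosh}7$.
- **The Optimal Constant**: For every $\tau\ge2$, the condition $\alpha\tau L<\operatorname{arccosh}7$ drives the global gradient to zero on all $L$-smooth problems that have a minimizer. This range is about $5.6$ times the known one, and no larger constant works for all $\tau$.
- **The Exact Threshold**: For $\tau\ge30$, convergence holds for all $\alpha L<\eta_\tau$, which matches the example.
- **A Nonquadratic Obstruction**: For $4\le\tau\le9$, a round can increase the global loss at a stepsize below $\eta_\tau/L$.

## 2 Preliminaries

**Notations** The norm $\|\cdot\|$ is Euclidean. We write

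$$c_*=\operatorname{arccosh}7=\ln(7+4\sqrt3),\qquad \Gamma(t)=t+8+4\sqrt{2+2t}.$$

Direct substitution gives $\Gamma(e^{-c_*})=e^{c_*}$. For $\tau\ge4$, let $\eta_\tau$ be the solution in $(0,1)$ of

$$(1+\eta)^\tau=\Gamma\big((1-\eta)^\tau\big).\tag{1}$$

It exists and is unique, because the left side increases from $1$ to $2^\tau$ while the right side decreases from $17$ to $8+4\sqrt2$.

### 2.1 Problem Setting

A set of $N$ clients minimizes $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^n$. We keep the assumptions of Liu et al. (2026).

**Assumption 1.** *Each $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2.** *The function $f$ attains its minimum $f^*$.*

Between communications, FedRecu runs

$$x_i(t+1)=2x_i(t)-x_i(t-1)-\alpha\nabla f_i(x_i(t))+\alpha\nabla f_i(x_i(t-1)).$$

The right side is averaged over the clients when $t\equiv-1$ or $0\pmod\tau$. The initialization is $x_i(-1)=x_i(-2)-\alpha\nabla f_i(x_i(-2))$.

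Let $x_k$ be the common model at time $k\tau$. The quantity $x_i(t+1)-x_i(t)+\alpha\nabla f_i(x_i(t))$ always has client average zero, and local steps preserve it. Hence the first step of a round is a gradient step on $f$, and the round takes the following form (see also Lemmas 2 and 4 of Liu et al., 2026):

$$x_{i,0}=x_k,\quad x_{i,h+1}=x_{i,h}-\alpha\big[\nabla f_i(x_{i,h})-\nabla f_i(x_k)+\nabla f(x_k)\big],\quad x_{k+1}=\frac1N\sum_ix_{i,\tau}.\tag{2}$$

This is also the round of uncompressed FedLin with equal local periods, so our results apply to that method too.

We call $\alpha$ *safe* if $\nabla f(x_k)\to0$ for all $n$, $N$, initial values and losses satisfying Assumptions 1 and 2. We denote the supremum of the safe stepsizes by $\alpha^*(\tau)$.

## 3 Main Results

Section 3.1 gives the divergent example and Section 3.2 the matching guarantee. Section 3.3 explains the proof, and Section 3.4 treats short periods.

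### 3.1 Divergence above the Threshold

**Theorem 1** (Divergence)**.** *Let $\tau\ge4$. Then*

$$c_*/\tau<\eta_\tau<e^{c_*/\tau}-1.\tag{3}$$

*If $\alpha L>\eta_\tau$, there are finitely many scalar quadratic losses satisfying Assumptions 1 and 2, with $f$ strongly convex, for which $|\nabla f(x_k)|$ grows geometrically from every $x_0\neq0$.*

*Proof.* See Appendix A. □

The example mixes convex and concave parabolas. For instance, four clients with loss $Lx^2/2$ and one with loss $-Lx^2/2$ diverge at $\alpha\tau L=2.64$ for all large $\tau$.

### 3.2 Convergence below the Threshold

**Theorem 2** (Convergence)**.** *Suppose that either*

*(i) $\tau\ge2$ and $\eta=c_*/\tau$, or*

*(ii) $\tau\ge30$ and $\eta=\eta_\tau$.*

*Let $0<\alpha<\eta/L$ and $\lambda=\alpha L/\eta$. Under Assumption 1,*

$$f(x_{k+1})\le f(x_k)-\frac{(1-\lambda)\alpha\tau}{6000}\|\nabla f(x_k)\|^2.\tag{4}$$

*If Assumption 2 also holds, then $\nabla f(x_k)\to0$ and*

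$$\frac1K\sum_{k=0}^{K-1}\|\nabla f(x_k)\|^2\le\frac{6000\,(f(x_0)-f^*)}{(1-\lambda)\alpha\tau K}.$$

*Proof.* See Appendix C. □

We have not optimized the factor $6000$. The stepsize range is optimal in the following sense, which is immediate from the two theorems.

**Corollary 1.** *We have $\alpha^*(\tau)=\eta_\tau/L$ for every $\tau\ge30$, and*

$$\inf_{\tau\ge2}\ \tau L\,\alpha^*(\tau)=\lim_{\tau\to\infty}\tau L\,\alpha^*(\tau)=\operatorname{arccosh}7.$$

**Remark 1.** *For $\tau=2$, the round (2) equals two gradient steps on $f$, so $\tau L\alpha^*(\tau)=4$. For every $\tau\ge4$, (3) gives $\tau L\alpha^*(\tau)<3.73$. Thus four or more local updates allow a strictly shorter safe step per round than two do.*

### 3.3 The Proof Mechanism

After rescaling, a client's displacement in (2) follows

$$y_0=0,\qquad y_{h+1}=y_h+\eta\,(e-\nabla D(y_h)).\tag{5}$$

Here $e$ is the negative global gradient, and $D$ is the client's loss minus its tangent at the starting point. For a number $d$ that depends only on $\eta$ and $\tau$, we prove

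$$D(x)\le\langle e,y_\tau\rangle+\frac2d\langle x,x-y_\tau\rangle-\frac{1-\lambda}{2000}\|e\|^2\qquad\text{for all }x\in\mathbb R^n.\tag{6}$$

When $x$ is the mean displacement, the middle term averages to zero over the clients, and descent follows.

Inequality (6) is a weighted sum of smoothness inequalities. At the threshold it must be tight for both parabolas of Theorem 1. The simplest weights with this property are partly negative when $\tau$ is large. We correct them by taking a least concave majorant, and then show that the remaining quadratic form is nonnegative.

### 3.4 Short Local Training Periods

**Theorem 3** (Failure of Descent below $\eta_\tau$)**.** *For each $4\le\tau\le9$, there are two losses on $\mathbb R^2$ satisfying Assumption 1, a stepsize $\alpha<\eta_\tau/L$ and a point $x_0$ with $f(x_1)>f(x_0)$.*

*Proof.* See Appendix D. □

**Remark 2.** *Theorem 3 shows that case (ii) of (4) needs some restriction on $\tau$. It concerns a single round and does not prove divergence. We do not determine $\alpha^*(\tau)$ for $3\le\tau\le29$. For $4\le\tau\le29$, Theorems 1 and 2 locate it within a factor of $1.42$.*

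## 4 Comparisons with Existing Works

### 4.1 Stepsize Ranges

Table 1: Conditions on $\alpha\tau L$ for the round (2), with nonconvex losses and exact gradients.

| Result | Period | Converges | Can diverge |
|---|---|---|---|
| Mitra et al. (2021) | any | $\le1/26$ | – |
| Liu et al. (2026) | any | $\le8/17$ | – |
| This work | $\tau\ge2$ | $<2.6339\ldots$ | $>\tau\eta_\tau$ (for $\tau\ge4$) |
| This work | $\tau\ge30$ | $<\tau\eta_\tau$ | $>\tau\eta_\tau$ |

The values of $\tau\eta_\tau$ at $\tau=4,10,30,100$ are about $3.69$, $3.00$, $2.75$ and $2.67$.

### 4.2 Lower Bounds and Techniques

The closest earlier lower bound is due to Mitra et al. (2021). They used heterogeneous strongly convex clients to show that FedLin does not, in general, gain a factor of $\tau$ per round. Tovmasyan et al. (2026) obtain sharp orders of convergence for SCAFFOLD under Hessian similarity. Wang & Wang (2026) apply performance estimation to distributed optimization with local updates and find that two updates suffice, in line with Remark 1. To our knowledge, the nonconvex threshold of (2) has not been determined before.

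The quadratic calculation in Theorem 1 is of the standard spectral type (Charles & Konečný, 2021). Summing interpolation inequalities with well-chosen weights is the method of performance estimation (Drori & Teboulle, 2014; Taylor et al., 2017). The coordinates $p,q$ below are Minty's (1962), and the concave majorant comes from isotonic regression (Barlow et al., 1972). The new parts are inequality (6) and the weights that prove it.

## 5 Conclusion

For smooth nonconvex losses and exact gradients, the constant $8/17$ in the stepsize condition of FedRecu can be raised to any number below $\operatorname{arccosh}7$ for all $\tau\ge2$, and to no number above it. Scalar quadratics determine the threshold exactly when $\tau\ge30$. The exact thresholds for $3\le\tau\le29$ remain open.

## A Proof of Theorem 1

Throughout the appendices, $0<\eta<1$ and

$$r=1+\eta,\quad s=1-\eta,\quad E=r^\tau,\quad a=E-1,\quad b=1-s^\tau,\quad A=a-b,\quad d=2+\sqrt{4-2b}.$$

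These definitions give

$$d-1\ge1+\sqrt2,\qquad b=2d-d^2/2,\qquad d^2-A=\Gamma(s^\tau)-E.\tag{7}$$

**Lemma 1.** *If $\tau\ge3$ and $\eta=c_*/\tau$, then $A<d^2$. If moreover $\tau\ge8$, then $Er\le e^{c_*}$.*

*Proof.* For $\tau\le7$ we have $E<9.4<\Gamma(0)$. For $\tau\ge8$ we have $\eta<0.33$, so

$$\ln(Er)\le(c_*+\eta)(1-\eta/2+\eta^2/3)\le c_*.$$

Hence $E\le e^{c_*}-10\eta$. From $\ln s\ge-\eta-\eta^2$ we get $s^\tau\ge e^{-c_*}(1-3\eta)$. Since $0<\Gamma'\le4$, it follows that $\Gamma(s^\tau)\ge e^{c_*}-\eta>E$. □

Lemma 1 gives $\eta_\tau>c_*/\tau$. At $\eta=\eta_\tau$ we therefore have $s^\tau<e^{-c_*}$, and so

$$8+4\sqrt2<E<e^{c_*},\qquad d<2\sqrt3.\tag{8}$$

This proves (3).

Now let $\alpha L>\eta_\tau$. Choose $L'\le L$ with $\eta=\alpha L'\in(\eta_\tau,1)$, so that $A>d^2$. For a rational $\theta\in(0,1)$, give a fraction $(1+\theta)/2$ of the clients the loss $L'x^2/2$, and the rest the loss $-L'x^2/2$. Then $f=\theta L'x^2/2$. By (2), the two kinds of clients move by $-b\theta x_k$ and $-a\theta x_k$. Thus

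$$x_{k+1}=\Big[1-\theta\Big(b+\frac{1-\theta}2A\Big)\Big]x_k.$$

At $\theta=2/d$, (7) gives $\theta(b+\frac{1-\theta}2d^2)=2$. Since $A>d^2$, the bracket is below $-1$ for every rational $\theta$ close enough to $2/d$. □

## B Supporting Lemmas for the Proof of Theorem 2

In this appendix $(\eta,\tau)$ is as in Theorem 2, with $\tau\ge3$. Put $m=\tau-1$. Sums with no stated range run over $1\le h\le m$. Define

$$P_h=1-s^h,\qquad \rho^0_h=r^{-2h}P_h,\qquad S_h=\sum_{i=1}^h\eta r^{i-1}\rho_i^0=\frac12-r^{-h-1}\Big(1-\frac{s^{h+1}}2\Big).$$

In particular $S_m=A/(2E)$. The number $S_h/(r^h-1)$ is a weighted mean of $\rho^0_1,\dots,\rho^0_h$. Let $\bar\rho$ be its maximum over $h\ge1$.

Since $rs<1$, the ratio $P_h/(1-r^{-h})=r\sum_{i=0}^{h-1}s^i\big/\sum_{i=0}^{h-1}r^{-i}$ is nonincreasing in $h$ and lies in $[1,r]$. Summing geometric series, with $x=r^{-h}$, we obtain

$$\frac{P_h(r-x)}{r(1+r)}\le S_h\le\frac{(1-x)(r-x)}{1+r},\qquad\text{and hence}\qquad\bar\rho\le\frac{r^2}{4(1+r)}.\tag{9}$$

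**Lemma 2.** *We have $c_*\le\eta\tau\le3$, $\;6\le E\le e^{c_*}$, $\;A\le d^2$, $\;E\bar\rho\le1.99$ and $Er^3\le16(1+r)$.*

*Proof.* The first three claims follow from Lemma 1, (3), (7) and (8). By (9), the last two hold whenever $Er^2/(4(1+r))\le1.99$. This is true in case (ii), where $r<1.092$. It is also true in case (i) with $\tau\ge8$, where $Er\le e^{c_*}$ and $r<1.33$.

For $\tau=3,\dots,7$ we have $P_{h+1}/P_h\le1+s\le r^2$, so $\bar\rho=\rho_1^0=\eta/r^2$. The five values of $E\bar\rho$ are below $1.65,\,1.82,\,1.88,\,1.89,\,1.86$. Those of $Er^3/(1+r)$ are below $15.3,\,13.0,\,11.7,\,10.9,\,10.3$. □

### B.1 The Weights

Given nonnegative numbers $g_0,\dots,g_m$ with $g_0=g_m=0$, set $\kappa_1=0$ and, for $1\le h\le m$,

$$\kappa_{h+1}=\frac{g_h}{\eta r^hP_h},\qquad\beta_h=r^{-2h}-\kappa_h+r\kappa_{h+1},$$

$$\rho_h=\beta_hP_h+\eta s^{h-1}\kappa_h=\rho_h^0+\frac{g_h-g_{h-1}}{\eta r^{h-1}}.\tag{10}$$

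Put $\beta_{m+1}=\rho_{m+1}=0$ and $\pi_h=\rho_h-\rho_{h+1}$.

We choose $g$ as follows. Let

$$\mu=\frac1{(d-1)E},\qquad v_h=\rho_h^0-\mu P_{\tau-h}.$$

Take the least concave majorant of the points $\big(r^h,\sum_{i=1}^h\eta r^{i-1}v_i\big)$, $0\le h\le m$. Let $g_h$ be its height above the $h$-th point, and let $\hat v_h$ be its slope on $[r^{h-1},r^h]$. With $\hat v_{m+1}=0$ and $\nu_h=\hat v_h-\hat v_{h+1}$, we have

$$\rho_h=\hat v_h+\mu P_{\tau-h},\qquad\pi_h=\nu_h+\mu\eta s^{m-h},\qquad \kappa_{h+1}>0\ \Rightarrow\ \nu_h=0.\tag{11}$$

**Lemma 3.** *For this choice of $g$ and $1\le h\le m$:*

*(a) $\nu_h\ge0$;*

*(b) $E\sum\nu_h\le1.99$ and $\sum\nu_h(r^h-1)\ge0.195$;*

*(c) $\beta_h-\beta_{h+1}\ge\pi_h$, and in particular $\beta_h\ge0$.*

*Proof.* (a) Concavity covers $h<m$. The last slope $\nu_m$ is nonnegative if all the tail sums

$$V_h=\sum_{i=h}^m\eta r^{i-1}v_i=\sum_{i=h}^m\eta r^{-i-1}P_i-\frac{S_{\tau-h}}{d-1}$$

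are nonnegative. We use downward induction from $V_{m+1}=0$, with three cases.

- Suppose $r^{h-1}\le d-1$. The last sum is at least $r^{1-h}S_{\tau-h}$, because $P_i$ increases. So $V_h\ge0$.
- Suppose $\eta h\ge1.75$. Then $(d-1)P_h\ge(1+\sqrt2)(1-e^{-1.75})>1.99$. The last sum is at least $P_h(r^{-h}-r^{-\tau})$, while $S_{\tau-h}\le E\bar\rho\,(r^{-h}-r^{-\tau})$. So $V_h\ge0$.
- Otherwise we show $v_h\ge0$, which is equivalent to $r^{2h-\tau}P_{\tau-h}/P_h\le d-1$. If $2h\le\tau$, the left side is at most $1/(1-r^{-h})<1.71$. If $2h>\tau$, it is at most $e^{3.5-c_*}<2.4$. So $V_h\ge V_{h+1}$.

(b) The sum $\sum\nu_h=\hat v_1$ is a weighted mean of an initial segment of $v$, so it is at most $\bar\rho$. Summation by parts gives $\sum\nu_h(r^h-1)=V_1=S_m(1-\frac1{d-1})$. Finally, $S_m\ge\frac12-\frac1E\ge\frac13$.

(c) Put

$$\delta_h=\beta_h-\beta_{h+1},\qquad X_h=s(\beta_h+\kappa_{h+1})-\kappa_h,\qquad Y_h=s^2\delta_h+\eta X_h.$$

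By (10), $\beta_h-\rho_h=s^h\beta_h-\eta s^{h-1}\kappa_h$. Taking differences gives

$$\delta_h=\pi_h+s^{h-1}Y_h,\qquad\text{and so}\qquad P_{h+1}Y_h=s^2\pi_h+\eta X_h.\tag{12}$$

We prove $Y_h\ge0$ by induction. If $\kappa_h=0$, then $\beta_h>0$ and $X_h>0$, so $Y_h\ge0$. This includes $h=1$.

Now suppose $Y_h\ge0$ and $\kappa_{h+1}>0$, so that $h<m$. The definition of $\beta$ gives

$$rX_{h+1}=X_h+\eta(3+\eta)r^{-2h-2}-\eta^2\beta_{h+1}-(1+s)\delta_h.$$

Combining this with (12),

$$rP_{h+2}Y_{h+1}=P_{h-1}Y_h+(rs^2\pi_{h+1}-\pi_h)+\eta^2\big[(3+\eta)r^{-2h-2}-\eta\beta_{h+1}\big].$$

By (11), $s\pi_{h+1}\ge\pi_h$, so the second term is at least $-\eta^2\pi_h$. By (10), $\eta\beta_{h+1}\le\rho_{h+1}$. It therefore suffices to prove $\rho_h\le(3+\eta)r^{-2h-2}$.

Let $j>h$ be the next index with $g_j=0$. Since $g_h>0$, the slope $\hat v_h$ is below a weighted mean of $v_{h+1},\dots,v_j$. Hence $\hat v_h\le r^{-2h-2}$. With $t=r^h/E$ we have $P_{\tau-h}\le r(1-t)$, and Lemma 2 gives

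$$r^{2h+2}\mu P_{\tau-h}\le\frac{Er^3\,t^2(1-t)}{d-1}\le\frac{64(1+r)}{27(d-1)}\le2+\eta.$$

Adding these two bounds in (11) completes the induction. □

### B.2 The Quadratic Form

Let $e,p_1,\dots,p_m$ be arbitrary vectors and $p_0=0$. Define

$$y_0=0,\qquad y_{h+1}=ry_h+\eta e-2\eta p_h,\qquad q_h=y_h-p_h.\tag{13}$$

Write $\Delta p_h=p_h-p_{h-1}$, define $\Delta q_h$ likewise, and let $(\mathcal Dp)_h=p_{h+1}-(1+s)p_h+sp_{h-1}$. Note that $\mathcal DP=0$. Put

$$w_h=2\eta r^{-h-1},\qquad W=\sum w_hp_h,\qquad\omega=\sum w_hP_h=\frac AE,\qquad\Xi=\sum\langle\beta_hp_h+\kappa_h\Delta p_h,\Delta q_h\rangle.$$

Unrolling (13) in terms of $p$, and then in terms of $q$, gives

$$y_\tau=ae-EW=be+2\sum\eta s^{m-h}q_h.\tag{14}$$

Let $Q$ be the symmetric $m\times m$ matrix of the form

$$Q(p)=\sum r^{-2h-2}\big[(1+2\eta)\|p_h\|^2-rs\langle p_h,p_{h-1}\rangle\big]-\sum_{h=1}^{m-1}\kappa_{h+1}\langle p_h,(\mathcal Dp)_h\rangle.$$

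Its off-diagonal entries are nonpositive. Let $\Lambda=QP$ and $\ell_h=2\Lambda_h/w_h$.

**Lemma 4.** *For every $g$ allowed in (10),*

$$\Xi=\tfrac12\langle e,W\rangle-\tfrac14\|W\|^2-Q(p),\tag{15}$$

$$\sum\pi_hq_h=\frac\omega2e+\frac{1-\omega}2W-2\sum\Lambda_hp_h,\qquad\sum\Lambda_hP_h=\frac\omega2\Big(1-\frac\omega2\Big),\tag{16}$$

$$\ell_h=\frac{1-\omega}2+\sum_{i=h+1}^mr^i\pi_i+\frac{r^{h+1}\pi_h}{2\eta}=\frac12-S_h-g_h+r^h\rho_h+\frac{s\,r^h\pi_h}{2\eta}.\tag{17}$$

*Proof.* From (13), $r\Delta q_h-\Delta q_{h+1}=(\mathcal Dp)_h$. Since $\beta_h+\kappa_h=r^{-2h}+r\kappa_{h+1}$,

$$\Xi=\sum r^{-2h}\langle p_h,\Delta q_h\rangle+\sum_{h=1}^{m-1}\kappa_{h+1}\langle p_h,(\mathcal Dp)_h\rangle.$$

With $z_h=y_h+e$, we have $z_{h+1}=rz_h-2\eta p_h$ and $r\Delta q_h=\eta z_h+sp_{h-1}-rp_h$. Therefore

$$r^2\langle p_h,\Delta q_h\rangle=\tfrac14\big(r^2\|z_h\|^2-\|z_{h+1}\|^2\big)-(1+2\eta)\|p_h\|^2+rs\langle p_h,p_{h-1}\rangle.$$

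Multiply by $r^{-2h-2}$ and sum, using $z_1=re$ and $z_\tau=E(e-W)$. This gives (15).

Replacing $(e,p_h)$ by $(e+u,\,p_h+P_hu)$ leaves every $q_h$ unchanged. It adds $\langle u,\sum\rho_h\Delta q_h\rangle=\langle u,\sum\pi_hq_h\rangle$ to $\Xi$. Comparing the terms of (15) that are linear and quadratic in $u$ gives (16).

Substitute $q_i=(r^i-1)e-p_i-r^i\sum_{h<i}w_hp_h$ into (16) and compare the coefficients of $p_h$. This gives the first formula in (17). The second follows by summation by parts, because $\sum_{i>h}\eta r^{i-1}\rho_i=\omega/2-S_h-g_h$. □

For our choice of $g$, (17) shows that every $\ell_h$ is positive.

**Lemma 5.** *For our choice of $g$,*

$$C:=\sum\frac{w_h^2P_h}{\Lambda_h}=4\sum\frac{S_h-S_{h-1}}{\ell_h}\le\frac{4a}{a+2}.$$

*Proof.* **A comparison principle.** Let $0\le g'\le g$, and use primes for the quantities built from $g'$. We claim that $C\le C'$ whenever $\Lambda'>0$.

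Put $\xi_h=P_h/\ell_h^2$ and $\xi_0=0$. Convexity of $t\mapsto1/t$ and the identity $\mathcal DP=0$ give

$$C'-C\ge4\,\xi^{\mathsf T}(Q-Q')P=-2\sum_{h=1}^{m-1}(\kappa_{h+1}-\kappa'_{h+1})P_h(\mathcal D\xi)_h.$$

By (11) and (17),

$$\ell_h-\ell_{h+1}=\frac{r^{h+1}}{2\eta}(\nu_h-s\nu_{h+1}).$$

If $\kappa_{h+1}>0$, then $\nu_h=0$, so $\ell_h$ is no larger than its neighbors. Hence $(\mathcal D\xi)_h\le(\mathcal DP)_h/\ell_h^2=0$. This proves the claim.

**The terms for $g'=0$.** In this case (17) gives, for $h<m$,

$$r^{h+1}\ell'_h=\frac{(2+\eta)(3+\eta)}{2r}P_h+\Big(1-\frac s2-\frac s{2r}\Big)s^h.$$

It also gives $r^{m+1}\ell'_m\ge(1+\frac{r^2}{2\eta})P_m$. So the terms of $C'$ with $h<m$ and with $h=m$ are positive and at most, respectively,

$$c_0=\frac{8\eta r}{(2+\eta)(3+\eta)},\qquad c_1=\frac{8\eta^2}{1+4\eta+\eta^2}.$$

We will use $\frac43\eta\le c_0\le\frac43\eta(1+\frac\eta6)$ and $\ln r\ge\frac{2\eta}{2+\eta}$.

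**Case $\eta>0.1$.** We are in case (i), so $\eta\tau=c_*$. We first check that $c_1\le1.4\eta-0.05$, which is equivalent to

$$\eta\,(1.4\eta^2-2.45\eta+1.2)\ge0.05.$$

The quadratic factor is at least $0.128$, which settles $\eta\ge0.4$. On $[0.1,0.4]$, drop the cubic term and check the endpoints of the remaining concave function. Taking $g'=0$ now gives

$$C\le(\tau-2)c_0+c_1\le3.462-0.68\eta.$$

On the other hand,

$$\frac{4a}{a+2}=4\tanh\frac{\ln E}2\ge4\tanh\frac{c_*}{2+\eta}\ge2\sqrt3-0.68\eta.$$

For the last step, put $t=c_*/(2+\eta)$. The derivative in $\eta$ has magnitude $4t^2/(c_*\cosh^2t)$, which is below $0.68$ because $\cosh t\ge1.5t$. Since $2\sqrt3>3.464$, this case is complete.

**Case $\eta\le0.1$.** Let $k$ attain the maximum defining $\bar\rho$, and put $Z=r^k$. Maximality gives $\rho^0_k\ge\bar\rho\ge\rho^0_{k+1}$.

The inequality $\rho_k^0\ge\rho_{k+1}^0$ yields $P_k\ge1/(3+\eta)$, so $Z\ge1+k\eta\ge1+P_k\ge1.3$. With $x=1/Z$, the inequality $\rho^0_k\ge\bar\rho$ and (9) yield

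$$0\le r(1+r)x(1-x)-(r-x)=(1-rx)\big((1+r)x-r\big).$$

Thus $k=1$ or $Z\le1+1/r$. In both cases $Z\le2$, and so $k<m$.

Take $g'_h=\bar\rho(r^h-1)-S_h\ge0$ for $h\le k$, and $g'_h=0$ for $h>k$. For $h\le k$, this is the gap between the cumulative graph of $\rho^0$ and its chord over $[1,Z]$. Adding the increasing sequence $-\mu P_{\tau-h}$ to $\rho^0$ can only enlarge that gap. The concave majorant lies above every chord, so $g'\le g$.

For $h\le k$ we have $\rho'_h=\bar\rho$ and $\pi'_h\ge0$, so (17) gives $\ell'_h\ge\frac12+\bar\rho$. For $h>k$, the values $\ell_h'$ are the same as for $g'=0$. Consequently

$$C\le\frac{8\bar\rho\,(Z-1)}{1+2\bar\rho}+(\tau-2-k)c_0+c_1.$$

By (9), $\frac{8\bar\rho}{1+2\bar\rho}\le\frac{4r^2}{r^2+2r+2}\le0.8+0.96\eta$. Also $c_0/\ln r\le\frac{4r}{3+\eta}\le\frac43+\frac89\eta$ and $c_1\le0.57\eta$. Therefore

$$C\le(0.8+0.96\eta)(Z-1)+\Big(\frac43+\frac89\eta\Big)\ln\frac EZ-2.09\eta.$$

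The derivative of $4a/(a+2)$ with respect to $\ln E$ is $8E/(E+1)^2$, which is below $1$ for $E\ge6$. It thus suffices to treat $E=e^{c_*}$, where $4a/(a+2)=2\sqrt3$. The bound is convex in $Z$. At $Z=1.3$ it is at most $3.403+0.31\eta$, and at $Z=2$ it is at most $3.388+0.60\eta$. Both are below $3.45<2\sqrt3$. □

**Lemma 6.** *Let $\tilde q=\sum(\eta s^{m-h}+E\pi_h)q_h$. Then*

$$\langle e,y_\tau\rangle\ge2E\,\Xi+\frac{\|\tilde q\|^2}A+\frac{\|y_\tau-\tilde q\|^2}b.$$

*Proof.* Write $p_h=P_hu+p_h^\perp$, with $u$ chosen so that $\sum\Lambda_hp_h^\perp=0$. Put $\zeta=\sum w_hp_h^\perp$ and $F=E-A/2$. Then

$$W=\omega u+\zeta,\qquad Q(p)=\tfrac\omega2\big(1-\tfrac\omega2\big)\|u\|^2+Q(p^\perp).$$

Equations (14) and (16) give

$$\tilde q=A(e-u-\zeta/2),\qquad y_\tau-\tilde q=be-F\zeta.$$

Substituting into (14) and (15), and using $2F-b=a+2$, we obtain

$$\langle e,y_\tau\rangle-2E\,\Xi=\frac{\|\tilde q\|^2}A+\frac{\|y_\tau-\tilde q\|^2}b+2E\,Q(p^\perp)-\frac{F(a+2)}{2b}\|\zeta\|^2.\tag{18}$$

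Because the off-diagonal entries of $Q$ are nonpositive,

$$Q(p^\perp)-\sum\frac{\Lambda_h}{P_h}\|p^\perp_h\|^2=-\sum_{h<i}Q_{hi}P_hP_i\Big\|\frac{p^\perp_h}{P_h}-\frac{p^\perp_i}{P_i}\Big\|^2\ge0.$$

Apply Cauchy–Schwarz to $\zeta=\sum\big(w_h-\frac{2E}F\Lambda_h\big)p_h^\perp$. By (16) and Lemma 5,

$$\|\zeta\|^2\le\Big(C-\frac{2A}F\Big)Q(p^\perp)\le\frac{4Eb}{F(a+2)}Q(p^\perp).$$

So the last two terms of (18) have a nonnegative sum. □

## C Proof of Theorem 2

For $\tau=2$, the round is two gradient steps on $f$ with $\alpha L<1.32$. The descent lemma then gives (4). Let $\tau\ge3$.

**Rescaling.** Fix a round and a client. Put $L'=\eta/\alpha$ and

$$e=-\frac{\nabla f(x_k)}{L'},\qquad D(x)=\frac{f_i(x_k+x)-f_i(x_k)-\langle\nabla f_i(x_k),x\rangle}{L'}.$$

Then $\nabla D$ is $\lambda$-Lipschitz, and $y_h=x_{i,h}-x_k$ satisfies (5). Define

$$p(x)=\frac{x+\nabla D(x)}2,\qquad q(x)=x-p(x),\qquad H(x)=\frac{D(x)}2+\frac{\|x\|^2}4-\frac{\|p(x)\|^2}2.$$

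Let $p_h,q_h,H_h$ be their values at $y_h$. These satisfy (13) and vanish at $h=0$.

**Smoothness inequalities.** The function $D+\frac\lambda2\|\cdot\|^2$ is convex and $2\lambda$-smooth. The standard inequality for such functions (see Taylor et al., 2017) reads

$$D(x)-D(x')\ge\tfrac12\langle\nabla D(x)+\nabla D(x'),x-x'\rangle+\tfrac1{4\lambda}\|\nabla D(x)-\nabla D(x')\|^2-\tfrac\lambda4\|x-x'\|^2.$$

Since $\lambda<1$, expanding the definitions gives

$$H(x)\ge H(x')+\langle p(x'),q(x)-q(x')\rangle+\tfrac{1-\lambda}8\|x-x'\|^2.\tag{19}$$

In particular,

$$H_h\ge\tfrac{1-\lambda}8\|y_h\|^2,\qquad\langle p_h,\Delta q_h\rangle\ge H_h-H_{h-1},\qquad\langle\Delta p_h,\Delta q_h\rangle\ge0.$$

Lemma 3(c) now yields

$$\Xi\ge\sum(\beta_h-\beta_{h+1})H_h\ge\sum\pi_hH_h.\tag{20}$$

**The loss at an arbitrary point.** By (11),

$$\sigma_h:=\frac{\eta s^{m-h}+E\pi_h}d=E\pi_h-\frac{d-1}dE\nu_h.$$

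These weights are nonnegative. By Lemma 3(b), their sum is at most $(2.99+\frac1{d-1})/d<1$. Give the remaining weight to $y_0$.

Apply (19) to the pairs $(y_h,x)$ and average. This gives $H(x)\le\sum\sigma_hH_h+\langle p(x),q(x)-\tilde q/d\rangle$. Substituting the definition of $H$ and maximizing over $p(x)$,

$$D(x)\le2\sum\sigma_hH_h+\|x-\tilde q/d\|^2-\tfr12\|x\|^2.$$

Put $G=\frac{2(d-1)}d\sum E\nu_hH_h$. We use (20), Lemma 6 and $A\le d^2$, and then complete a square:

$$\begin{aligned}D(x)+G&\le\langle e,y_\tau\rangle-\frac{\|y_\tau-\tilde q\|^2}b-\frac2d\langle x,\tilde q\rangle+\frac12\|x\|^2\\&\le\langle e,y_\tau\rangle-\frac2d\langle x,y_\tau\rangle+\Big(\frac12+\frac b{d^2}\Big)\|x\|^2.\end{aligned}$$

By (7), the last coefficient equals $2/d$.

**The size of $G$.** The $y_h$ are gradient descent iterates for the $1$-smooth function $\phi=D-\langle e,\cdot\rangle$, so $\|\nabla\phi(y_j)\|\ge s^j\|e\|$. The descent lemma gives

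$$\|e\|\|y_h\|+\tfrac12\|y_h\|^2\ge-\phi(y_h)\ge\tfrac12(1-s^{2h})\|e\|^2\ge\tfrac12P_h\|e\|^2.$$

Hence $\|y_h\|\ge0.4P_h\|e\|\ge0.4(r^h-1)\|e\|/E$. By Cauchy–Schwarz and Lemma 3(b),

$$\sum E\nu_h\|y_h\|^2\ge\frac{(0.4\cdot0.195)^2}{1.99}\|e\|^2\ge0.003\|e\|^2.$$

Since $(d-1)/d>0.7$, we get $G\ge(1-\lambda)\|e\|^2/2000$. This proves (6).

**Averaging.** Take $x=x_{k+1}-x_k$, which is the client average of $y_\tau$, and average (6) over the clients:

$$\frac{f(x_{k+1})-f(x_k)}{L'}\le-\frac{1-\lambda}{2000}\|e\|^2.$$

Since $1/L'=\alpha/\eta\ge\alpha\tau/3$, this gives (4). Summing (4) over $k$ proves the remaining claims. □

## D Proof of Theorem 3

By scaling, take $L=1$. Let $\alpha=\eta=\eta_\tau$ and $\theta=2/d$. Let $e=(e_1,e_2)$ be the unit vector with $e_1=\sqrt{(1-\theta)/2}$ and $e_2=\sqrt{(1+\theta)/2}$. Since $A=d^2$, (7) gives $ae_1^2+be_2^2=d$.

For small $\epsilon>0$, let $u=(u_1,u_2)$ be the projection of $\eta e$ onto the line through the origin with slope $\epsilon$. Then

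$$u_1=\eta e_1+\epsilon\eta e_2+O(\epsilon^2),\qquad u_2=\epsilon\eta e_1+O(\epsilon^2).$$

Define the convex wedge $\mathcal K=\{(t_1,t_2):t_2\le\min(\epsilon t_1,u_2)\}$ and the loss

$$f_1(x)=\operatorname{dist}(x,\mathcal K)^2-\tfrac12\|x\|^2-\langle e,x\rangle.$$

Its gradient $x-2\Pi_{\mathcal K}x-e$ is $1$-Lipschitz, because reflection in a closed convex set is nonexpansive. Let $f_2$ be the mirror image of $f_1$ across the line $\mathbb Re$.

Start a round at $x_0=0$. Both gradients equal $-e$ there, so the corrections in (2) vanish. The first client follows

$$y_{h+1}=sy_h+\eta e+2\eta\,\Pi_{\mathcal K}y_h,$$

and the second follows the mirror image of this path. Hence $x_1=\xi e$ with $\xi=\langle e,y_\tau\rangle$.

We have $\Pi_{\mathcal K}y_1=u$. For $2\le h<\tau$ and small $\epsilon$, the projection keeps the first coordinate of $y_h$ and replaces the second by $u_2$. Therefore

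$$y_\tau=\big(ae_1+2\eta r^{\tau-2}(u_1-\eta e_1),\ \ be_2+2(1-s^{\tau-1})u_2\big),$$

$$\xi=d+2\epsilon\eta e_1e_2\big(\eta r^{\tau-2}+1-s^{\tau-1}\big)+O(\epsilon^2).$$

On the line $\mathbb Re$ we have $f=f_1$, so

$$f(x_1)-f(0)=(\xi e_2-u_2)^2-\frac{\xi^2}2-\xi=2\epsilon\eta e_1e_2\big(\eta r^{\tau-2}+1-s^{\tau-1}-d\big)+O(\epsilon^2).$$

For $4\le\tau\le9$, (8) gives $E>13.656$, $\eta>0.337$ and $d<3.465$. Using $s\le1/r$,

$$\eta r^{\tau-2}-s^{\tau-1}\ge\frac{13.65\,\eta}{r^2}-\frac r{13.65}>2.47.$$

The last step holds because the middle expression is concave on $[0.337,1]$ and exceeds $2.47$ at both endpoints.

Thus $f(x_1)>f(0)$ for small $\epsilon$. Fix such an $\epsilon$. By continuity, the inequality persists for the same losses at a slightly smaller stepsize. □
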